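# A short proof of the Rohn–Hooshyarbakhsh–Farhadsefat theorem on absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Rohn, Hooshyarbakhsh and Farhadsefat proved that if square matrices $M$, $R$ satisfy $M\ge I+|M|(|I-RA|+|RB|)$, then the equation $Ax+B|x|=b$ has exactly one solution, and a fixed-point iteration converges to it with two explicit error estimates. We prove their theorem in full by means of one telescoping sum. The proof uses no eigenvalues, matrix powers or fixed point theorems.

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, consider the absolute value equation

$$Ax+B|x|=b. \tag{1}$$

Its solvability was investigated by Rohn [11] and, for $B=-I$, by Mangasarian and Meyer [8]; later work is surveyed by Hladík et al. [6]. Rohn, Hooshyarbakhsh and Farhadsefat [12] introduced an iterative method for (1) and proved its convergence under a matrix inequality, which we recall in Sect. 2. Their proof first converts this inequality into a bound on a spectral radius, and then estimates the iterates by powers of a matrix.

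We show that the conversion can be skipped. The inequality itself bounds each step of the iteration by the decrease of a nonnegative vector, and summing these bounds gives both convergence and the componentwise error estimate. Nonsingularity of the preconditioner $R$ then follows from the existence of the limit.

The telescoping device is classical. It underlies Caristi's theorem [2] and the well-known derivation of the contraction principle from it, in which the decreasing quantity is $\operatorname{dist}(x,Tx)/(1-q)$ for a contraction $T$ with constant $q$. Vector-valued versions are due to Eisenfeld and Lakshmikantham [5] and to Agarwal and Khamsi [1]. Varying a constant term, as we do below, is likewise the usual way to show that the identity minus a contraction is onto. Our contribution is to observe that the given matrix $M$ can serve directly in place of $1/(1-q)$, and that these two devices then yield the whole theorem.

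The main theorem of [12] is proved as Theorem 1, and its spectral special case is recovered as Theorem 2. In Sect. 5 the argument is compared with the other available ones.

## 2 General condition

Absolute values and inequalities are understood entrywise, and $I$ is the identity matrix. The hypothesis of [12] is that some $M,R\in\mathbb R^{n\times n}$ satisfy

$$M\ge I+|M|G,\qquad\text{where}\quad G=|I-RA|+|RB|. \tag{2}$$

Neither matrix is assumed nonsingular. As noted in [12], $I+|M|G\ge0$, so (2) gives

$$M\ge0,\qquad MG\le M-I. \tag{3}$$

## 3 Proof under general condition

The following is Theorem 1 of [12], where it is stated for the starting vector $x^0=Rb$. We write $\sigma_{\max}(G)=\|G\|_2$ for the largest singular value of $G$.

**Theorem 1** *Assume (2). Then for every $b\in\mathbb R^n$ the equation (1) has exactly one solution $x^*$. From any $x^0\in\mathbb R^n$, the iterates*

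$$x^{i+1}=(I-RA)x^i-RB|x^i|+Rb\qquad(i=0,1,\dots) \tag{4}$$

*tend to $x^*$ and satisfy, for all $i\ge0$,*

$$|x^*-x^{i+1}|\le(M-I)|x^{i+1}-x^i|, \tag{5}$$

$$\|x^*-x^{i+1}\|_2\le\sigma_{\max}(G)\,\|x^*-x^i\|_2. \tag{6}$$

*Proof* For an arbitrary $c\in\mathbb R^n$ put $T(x)=(I-RA)x-RB|x|+c$. Since $\big||x|-|y|\big|\le|x-y|$, we have

$$|T(x)-T(y)|\le G|x-y|. \tag{7}$$

Premultiplying by $M$ and using (3), we get

$$|x-y|\le M|x-y|-M|T(x)-T(y)|. \tag{8}$$

(a) Let $x^{j+1}=T(x^j)$ and $d^j=|x^{j+1}-x^j|$. By (8), $d^j\le Md^j-Md^{j+1}$. Hence for all $k\ge i\ge0$,

$$\sum_{j=i}^{k}d^j\le Md^i-Md^{k+1}\le Md^i .$$

Thus $\sum_j(x^{j+1}-x^j)$ converges absolutely, so $x^j$ tends to some $x^*$, and

$$|x^*-x^{i+1}|\le\sum_{j=i+1}^{\infty}d^j\le Md^i-d^i=(M-I)d^i .$$

By continuity $T(x^*)=x^*$, that is, $R(Ax^*+B|x^*|)=c$.

(b) Since $c$ was arbitrary, the square matrix $R$ is onto, hence nonsingular. Now take $c=Rb$. The fixed points of $T$ are then exactly the solutions of (1), so (a) shows that (4) converges to a solution and that (5) holds. If $x$ and $y$ are solutions, the right-hand side of (8) vanishes, so $x=y$. Finally, (7) gives $|x^*-x^{i+1}|\le G|x^*-x^i|$, and taking Euclidean norms yields (6). $\square$

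## 4 Proof under specific condition

For completeness we deduce Theorems 2 and 3 of [12], choosing $M$ and $R$ as is done there. The spectral radius $\varrho$ is needed here only because it appears in the hypothesis.

**Theorem 2** *Suppose that $A$ is nonsingular and $\varrho(|A^{-1}B|)<1$. Then for every $b$ the equation (1) has exactly one solution. From any $x^0$, the iterates $x^{i+1}=A^{-1}(b-B|x^i|)$ tend to it, and (5), (6) hold with*

$$G=|A^{-1}B|,\qquad M=(I-G)^{-1}.$$

*Proof* For $R=A^{-1}$ the matrix $G$ in (2) equals $|A^{-1}B|$, and (4) is the stated iteration. If $\varrho(G)<1$, then $I-G$ is nonsingular and $(I-G)^{-1}=\sum_{j\ge0}G^j$ (Horn and Johnson [7, Sect. 5.6]). Thus $M\ge0$ and $M=I+MG$, which gives (2). Apply Theorem 1. $\square$

## 5 Comparison with other proofs

The only published proof of Theorem 1 under hypothesis (2) known to us is the original one. Two more can be assembled from general fixed point theorems, and we compare all three with Sect. 3.

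*The original proof.* In [12], an induction gives $\sum_{j=0}^kG^j+MG^{k+1}\le M$, whence $G^j\to0$ and $\varrho(G)<1$. Monotonicity of the spectral radius then gives $\varrho(I-RA)<1$, so that $R$ is nonsingular. A second induction and a chain of estimates involving powers of $G$ show that the iterates form a Cauchy sequence. Matrix powers and a Cauchy estimate are also used by Sengar, Kumar and Deepmala [13, Theorem 4.1] for a related method. The proof in Sect. 3 shares with [12] the elementary bound (7) and the deduction of (6) from it, and its uniqueness step is essentially the same. The steps just listed are replaced by the sum in (a) and the first sentence of (b).

*Perov's theorem.* A selfmap of $\mathbb R^n$ satisfying (7) with $G\ge0$ and $\varrho(G)<1$ has a unique fixed point, to which its iterates converge; see Perov [10] and Ortega and Rheinboldt [9, Sect. 13.1]. Quoting this result moves the convergence argument into the citation. One must still derive $\varrho(G)<1$ from (2), show that $(I-G)^{-1}\le M$ to obtain (5), and prove that $R$ is nonsingular.

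*Banach's theorem.* Perov's theorem can be reduced to the contraction principle; see Cvetković [3] and Ćwiszewski and Kryszewski [4]. The Euclidean norm does not suffice here. For example,

$$A=R=I,\qquad B=\begin{pmatrix}0&2\\0&0\end{pmatrix},\qquad M=I+B$$

satisfy (2), while $T$ has Euclidean Lipschitz constant $2$. A suitable norm is $\|x\|_M=\big\|M|x|\big\|_1$. Indeed, if $\mu\ge1$ is the largest column sum of $M$, then adding the components of (8) gives

$$\|T(x)-T(y)\|_M\le(1-1/\mu)\,\|x-y\|_M .$$

This incidentally shows that convergence in Theorem 1 is geometric. As a proof of the theorem, however, this route needs the auxiliary norm, the contraction principle, and a separate componentwise argument for (5). Step (a) obtains the limit and (5) together, with none of these.

## 6 Conclusion

Under condition (2), unique solvability of (1), convergence of the iteration and both error estimates follow from the bound (7) and its consequence (8). The only convergence criterion required is that an absolutely convergent series converges. The passage from the matrix inequality to a spectral radius is unnecessary.
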